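\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\wpol}{wPol}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Stab}{Stab}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Three Cost Values Suffice:\\ Universality and Finiteness for Finite-Valued\\ Constraint Satisfaction Problems over Infinite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every decision problem is polynomial-time Turing equivalent to the valued CSP of a finite $\{0,1,2\}$-valued language over a countable domain, and all these languages can be chosen to have the same weighted polymorphisms. In contrast, we use the recently announced Unique Games Theorem to show that, in each finite signature and over arbitrary domains, all but finitely many $\{0,1\}$-valued CSPs are NP-hard. The remaining ones are in P.
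\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks whether variables can be given values from a fixed domain so that a list of constraints holds. In a \emph{valued} CSP (VCSP) every constraint charges a cost, and one asks whether the total cost can be brought below a threshold. The permitted cost functions form the \emph{language} of the problem. The language is \emph{finite-valued} if no cost is $+\infty$.

Over a finite domain, every finite-valued CSP with rational costs is in P or NP-hard, and the weighted polymorphisms of the language decide which case occurs~\cite{TZ}. Over infinite domains, classical CSPs realise every polynomial-time Turing degree~\cite{BG}. That construction relies on constraints that must not be violated. Once violations have a bounded price, one also has to choose which constraints to give up, and this tends to be NP-hard in its own right. So the construction does not settle the finite-valued case.

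Schneider and Viola~\cite{SV} described the cost functions improved by the weighted polymorphisms of an infinite-domain finite-valued language. They raised the question whether weighted polymorphisms classify the complexity of such languages. The known complexity results concern specially structured templates, such as piecewise linear homogeneous languages~\cite{BMV}, temporal languages~\cite{BBS}, and languages arising from resilience problems for database queries~\cite{BSL,BS,AGMM}.

Our first contribution is a negative answer to this question. We construct finite languages of unary and binary $\{0,1,2\}$-valued cost functions that all have the same weighted polymorphisms, and whose VCSPs realise every polynomial-time Turing degree (Theorem~\ref{thm:universal}). In particular, the dichotomy of~\cite{TZ} fails over infinite domains unless $\mathrm P=\mathrm{NP}$.

Our second contribution is a finiteness theorem, which shows that the third cost value is necessary. In each finite signature, all $\{0,1\}$-valued CSPs are NP-hard except for \emph{finitely many}, and these are in P (Theorem~\ref{thm:finite}). Nothing is assumed about the domain or its symmetries. The theorem has content even for finite domains, where it bounds the core of a Max-CSP that is not NP-hard in terms of the signature alone. The closest earlier statement that we know is that a finite-domain Max-CSP with a single relation is trivial or NP-hard~\cite{JKK}. The hardness assertion in Theorem~\ref{thm:finite} uses the Unique Games Theorem from the preprint~\cite{UG}. Theorem~\ref{thm:universal} and the structural results do not depend on it.

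The languages of the first theorem are infinite versions of the $k$-submodular relaxations of bijections due to Iwata, Wahlstr\"om and Yoshida~\cite{IWY}, who also solve such relaxations over large groups by linear programming. For the second theorem we replace the domain by maximal primitive positive types, as in~\cite{BHM}, and orient pairs of types in the way that pairs of domain elements are oriented in~\cite{KZ,TZ}. The main new step is Lemma~\ref{lem:ladder}. It says that, in the absence of a hardness gadget, a long chain of $\{0,1\}$-valued constraints transmits only a bounded amount of information.

\section{Preliminaries and Notation}

\subsection{Valued Constraint Satisfaction Problems}

A \emph{language} $\Gamma$ over a non-empty set $D$ is a finite list of cost functions $D^r\to\mathbb Q$ with $r\ge1$. Their names and arities form its \emph{signature}. An \emph{instance} is a finite sum of these functions applied to variables, with repetitions allowed. Its \emph{optimum} is the infimum of the sum over all assignments. The problem $\vcsp(\Gamma)$ asks whether the optimum of a given instance is smaller than a given rational number. All our languages take values in $\{0,1,2\}$, so this is Turing equivalent to computing the optimum. Two languages of the same signature are \emph{equivalent} if every instance has the same optimum in both.

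\subsection{Weighted Polymorphisms}

A $k$-ary \emph{weighting} is a finitely supported real function $\omega$ on the operations $D^k\to D$ that sums to zero and is negative only on projections. It \emph{improves} $\rho\colon D^r\to\mathbb R$ if
\[\sum\nolimits_g\omega(g)\,\rho(g(x^1,\dots,x^k))\le0\qquad\text{for all }x^1,\dots,x^k\in D^r.\]
The weightings that improve all functions of $\Gamma$ form the set $\wpol(\Gamma)$. The \emph{expressive power} $\langle\Gamma\rangle$ consists of the functions obtained from non-negative rational combinations of functions of $\Gamma$ by adding a rational constant and taking the infimum over some variables.

\begin{proposition}[{\cite[Proposition~3.3 and Theorem~4.2]{SV}}]\label{prop:sv}
Every pointwise limit of functions from $\langle\Gamma\rangle$ is improved by all members of $\wpol(\Gamma)$.
\end{proposition}

\section{Main Results}

\begin{theorem}\label{thm:universal}
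There are a countable set $D$ and, for every $L\subseteq\{a,b\}^*$, a language $\Gamma_L$ of five unary and binary $\{0,1,2\}$-valued cost functions over $D$ such that
\begin{enumerate}
\item[$(1)$] $\vcsp(\Gamma_L)$ is polynomial-time Turing equivalent to $L$;
\item[$(2)$] $\wpol(\Gamma_L)$ does not depend on $L$.
\end{enumerate}
\end{theorem}

Thus one set of weighted polymorphisms is shared by tractable, NP-hard and undecidable languages. If $\mathrm P\ne\mathrm{NP}$, then by Ladner's theorem~\cite{Ladner} it is also shared by languages that are neither tractable nor NP-hard.

\begin{theorem}[using the Unique Games Theorem~\cite{UG}]\label{thm:finite}
For every finite signature $\sigma$ there are finitely many $\{0,1\}$-valued languages $\Delta_1,\dots,\Delta_n$ of signature $\sigma$, each with $\vcsp(\Delta_i)$ in $\mathrm P$, such that the following holds. If $\Gamma$ is a $\{0,1\}$-valued language of signature $\sigma$ over an arbitrary domain, then $\Gamma$ is equivalent to some $\Delta_i$ or $\vcsp(\Gamma)$ is NP-hard.
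\end{theorem}

Non-isomorphic finite cores have different satisfiable instances. Hence Theorem~\ref{thm:finite} implies that, in each finite signature, the Max-CSP of every sufficiently large finite core is NP-hard.

We prove Theorem~\ref{thm:universal} in the next section. The tools for Theorem~\ref{thm:finite} are developed in Sections~\ref{sec:types}--\ref{sec:chains}.

\section{Proof of Theorem~\ref{thm:universal}}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\mathbb F$ be the free group on $a,b$, which contains $\{a,b\}^*$. Let $D=\mathbb F\cup\{*\}$ and put $*g=*$ for $g\in\mathbb F$. Let $d$ be the metric on $D$ with $d(*,g)=1$ and $d(g,g')=2$ for distinct $g,g'\in\mathbb F$. It is invariant under right multiplication. Write $\chi_M\colon D\to\{0,1\}$ for the indicator function of $M\subseteq\mathbb F$. The language $\Gamma_L$ consists of
\[f_a(x,y)=d(xa,y),\qquad f_b(x,y)=d(xb,y),\qquad \iota(x)=d(1,x),\qquad \chi_{\{1\}},\qquad \chi_L.\]

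\emph{Weighted polymorphisms.} We have
\[\chi_{\{wa\}}(y)=\min_x\bigl(\chi_{\{w\}}(x)+f_a(x,y)\bigr),\]
since $x=ya^{-1}$ gives the left-hand side and every other $x$ costs at least $1$. The same holds for $b$. Hence the first four functions express $\chi_M$ for every finite $M\subseteq\{a,b\}^*$. The function $\chi_L$ is a pointwise limit of such functions, so Proposition~\ref{prop:sv} gives~(2).

\emph{Reduction from $L$.} For $w=w_1\cdots w_n$, the instance
$\iota(x_0)+\sum_if_{w_i}(x_{i-1},x_i)+\chi_L(x_n)$
has optimum $0$ if, and only if, $w\notin L$.

\emph{Reduction to $L$.} Consider an instance with $m$ terms. For an assignment $h$, let $\kappa(h)\in\{0,1,2\}^m$ list the values of the terms. The optimum is the minimum of the coordinate sum over the polyhedron
\[\Pi=\operatorname{conv}\{\kappa(h)\mid h\text{ an assignment}\}+\mathbb R^m_{\ge0}.\]
Its vertices lie in $\{0,1,2\}^m$. By the equivalence of separation and optimisation~\cite{GLS}, it suffices to solve the separation problem for $\Pi$ in polynomial time with an oracle for $L$. So let $\ell\in\mathbb Q^m$ be given. We may assume $\ell\ge0$.

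Form a graph on the variables and a new root $o$. A term $f_a(x,y)$ or $f_b(x,y)$ gives an edge from $x$ to $y$ with label $a$ or $b$. A term $\iota(x)$ gives an edge from $o$ to $x$ with label $1$. The edge of the term $e$ has length $\ell_e$. Edges may be traversed backwards, which inverts the label, and the label of a walk is the product of the labels along it.

Put $h(o)=1$ for every assignment $h$. Along a walk from $o$ to $x$ with label $g$, the entries of $\kappa(h)$ sum to at least $d(g,h(x))$, by the triangle inequality. Therefore every $\ell\in\Pi$ satisfies the following linear inequalities.
\begin{enumerate}
\item[(i)] A closed walk at $o$ whose label is not $1$ has length at least $2$.
\item[(ii)] If $e$ is a term $\chi_M(x)$, then a walk from $o$ to $x$ with label in $M$ has length at least $1-\ell_e$.
\end{enumerate}
Compute a shortest-path tree from $o$. Let $\delta(x)$ and $g(x)$ be the length and the label of the tree path to $x$, with $\delta(x)=\infty$ if $x$ is unreachable. Test (i) for the walks made of one edge and two tree paths, and test (ii) for the tree paths. This takes polynomial time with the oracle. A failed test gives a separating inequality.

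Suppose that all tests succeed. Choose $\theta\in[0,1)$ uniformly, and let $h(x)=g(x)$ if $\delta(x)\le\theta$ and $h(x)=*$ otherwise. Then $h(x)\ne*$ with probability $t(x)=\max(0,1-\delta(x))$. Consider an edge $e$ from $x$ to $y$ with label $g$. If $t(x)t(y)=0$ or $g(x)g=g(y)$, then its expected cost is $|t(x)-t(y)|\le\ell_e$. Otherwise its expected cost is $2-\delta(x)-\delta(y)$, which is at most $\ell_e$ by~(i). A term $e=\chi_M(x)$ has expected cost $0$ unless $t(x)>0$ and $g(x)\in M$, in which case the expected cost is $t(x)\le\ell_e$ by~(ii). Hence $\E\,\kappa(h)\le\ell$, and so $\ell\in\Pi$.
\end{proof}

\section{Types and Faces}\label{sec:types}

Fix a finite signature $\sigma$. For the sake of a later induction, we allow symbols of arity $0$. An \emph{atom} is an expression $R(x_1,\dots,x_r)$ with $R\in\sigma$, and its \emph{scope} is the set of its variables.

\begin{definition}
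A \emph{class} is a family $\C$ of finite sets of atoms with the following properties. It contains $\emptyset$, it is closed under unions of members without common variables, and it contains every finite set of atoms that is mapped into one of its members by a substitution of variables for variables.
\end{definition}

For a $\{0,1\}$-valued language $\Gamma$, the sets of atoms that can simultaneously be given cost $0$ form a class $\C_\Gamma$. An instance is a list of atoms, and its optimum is the least number of entries whose deletion leaves a member of $\C_\Gamma$. So $\C_\Gamma$ determines $\Gamma$ up to equivalence.

Fix a class $\C$. All sets of variables below are finite. A \emph{formula over $V$} is a finite set of atoms in which the variables outside $V$ are regarded as existentially quantified. These bound variables are renamed apart whenever formulas are conjoined or $V$ is enlarged. For $W\subseteq V$, we write $\varphi^W$ for the same atoms read as a formula over $W$.

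\begin{definition}
A \emph{type} on $V$ is a maximal set of formulas over $V$ all of whose finite conjunctions lie in $\C$. The set of types on $V$ is $S(V)$. The \emph{restriction} $s|_W$ consists of the formulas over $W$ in $s$.

For a list $I$ of atoms, read as a formula over $V$, let $c_I(s)$ be the least number of entries whose deletion from $I$ leaves a formula in $s$. The functions $c_I\colon S(V)\to\mathbb N$ are called \emph{costs}.
\end{definition}

A type is closed under conjunction. It also contains every formula that maps into one of its members by a substitution fixing $V$. The only type on $\emptyset$ is $\C$. Every cost has finite range, and $c_\varphi(s)=0$ exactly if $\varphi\in s$.

\begin{lemma}\label{lem:basic}
Let $W\subseteq V$.
\begin{enumerate}
\item[$(1)$] Restrictions of types are types. If $p\in S(W)$ and $\varphi^W\in p$, then some extension of $p$ to $V$ contains $\varphi$.
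\item[$(2)$] Types on $V$ and $V'$ that agree on $V\cap V'$ have a common extension.
\item[$(3)$] Costs are closed under sums and under composition with restriction. If $c$ is a cost on $S(V)$, then $p\mapsto\min\{c(s)\mid s|_W=p\}$ is a cost on $S(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\varphi\in s$, then $\varphi^W\in s|_W$. For $\psi$ over $W$, the conjunctions $\varphi\wedge\psi$ and $\varphi^W\wedge\psi$ have the same atoms up to renaming. This gives~(1). For~(2), take $\varphi$ and $\psi$ from the two types. Then $\varphi\wedge\psi$ has the same atoms as $\varphi^{V\cap V'}\wedge\psi^{V\cap V'}$, which lies in the common restriction. For~(3), sums correspond to concatenation of lists, and by~(1) the minimum is the cost of the same list read over $W$.
\end{proof}

Give $S(V)$ the coarsest topology in which all sets $[\varphi]=\{s\mid\varphi\in s\}$ are closed. It is compact by Alexander's subbase lemma, though not necessarily Hausdorff. A sublevel set of a cost is a finite union of sets $[\varphi]$, so it is closed. Write $\Opt(c)$ for the set of minimisers of $c$.

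\begin{definition}
A \emph{face} is a non-empty intersection of sets $\Opt(c)$, where the $c$ are costs. An \emph{edge} is a face with two elements, which are then called \emph{neighbours}. A tuple of types on subsets of $V$ is \emph{realised} in a face $X\subseteq S(V)$ if its entries have a common extension in $X$.
\end{definition}

\begin{lemma}\label{lem:faces}
\begin{enumerate}
\item[$(1)$] If a face $X$ is disjoint from a closed set $C$, then some $\Opt(c)\supseteq X$ is disjoint from $C$.
\item[$(2)$] Singletons and non-empty sets $[\varphi]$ are faces. So are non-empty intersections of faces, images and preimages of faces under restriction, and the set of minimisers of a cost on a face.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Opt(c)$ meets $\Opt(c')$, then their intersection is $\Opt(c+c')$. So the sets $\Opt(c)\supseteq X$ form a downward directed family, and (1) follows from compactness.

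A non-empty $[\varphi]$ equals $\Opt(c_\varphi)$, and $\{s\}=\bigcap_{\varphi\in s}[\varphi]$. By Lemma~\ref{lem:basic}, images and preimages of sets $\Opt(c)$ are of the same form. Fibres of restrictions are closed, so images commute with directed intersections by compactness. Finally, let $t=\min_Xc$. By~(1), choose $\Opt(c')\supseteq X$ disjoint from $\{c\le t-1\}$. For large $K$, the minimisers of $c$ on $X$ form the set $X\cap\Opt(Kc'+c)$.
\end{proof}

\begin{lemma}[descent]\label{lem:descent}
Let $X$ be a face.
\begin{enumerate}
\item[$(1)$] If $x\in X$ does not minimise the cost $c$ on $X$, then $x$ has a neighbour $x'\in X$ with $c(x')<c(x)$.
\item[$(2)$] If $Z\subsetneq X$ is a face, then some edge in $X$ has exactly one element in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $C=\{c\le c(x)-1\}$. By compactness and Zorn's lemma, there is a minimal face $Y\subseteq X$ that contains $x$ and meets $C$. Suppose that a cost $d$ is minimised on $Y$ at $x$, and let
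\[\lambda=\min_{y\in Y\cap C}\frac{d(y)-d(x)}{c(x)-c(y)}\in\mathbb Q_{\ge0}.\]
Then $d+\lambda c$ is minimised on $Y$ both at $x$ and at a point of $C$. By minimality, it is constant on $Y$.

Given $y\in Y\setminus\{x\}$, apply this to $d=c_\varphi$ with $\varphi\in x\setminus y$. We get $c_\varphi=\lambda(c(x)-c)$ on $Y$, so $\lambda>0$ and $c(y)<c(x)$. As $y$ was arbitrary, any such $c_\varphi$ is positive on all of $Y\setminus\{x\}$. For an arbitrary cost $d$ and large $K$, the cost $d+Kc_\varphi$ is then minimised on $Y$ at $x$. Hence every cost is an affine function of $c$ on $Y$.

Suppose that $y,y'\in Y\setminus\{x\}$ are distinct, with $c(y')\le c(y)<c(x)$. Choose $\psi\in y$ lying in neither $x$ nor $y'$. Then $c_\psi$ vanishes at $y$ and is positive at $x$ and $y'$, so it is not affine in $c$. Therefore $Y$ is an edge.

(2) Pick $y\in X\setminus Z$ and a cost $c$ with $y\in\Opt(c)$ and $\Opt(c)\cap Z=\emptyset$. Starting in $Z$, repeated use of~(1) reaches $\Opt(c)$ in finitely many steps. One of these steps leaves $Z$.
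\end{proof}

\section{Twists}\label{sec:twists}

\begin{definition}
Let $P,U,U'$ be disjoint, with $U'$ a copy of $U$, and let $G$ be a list of atoms read as a formula over $P\cup U\cup U'$. A \emph{repair} of $G$ is a longest sublist $\gamma$ that lies in $\C$. It has two \emph{ends}, both formulas over $P\cup U$: the formula $\gamma^{P\cup U}$, and the formula $\gamma^{P\cup U'}$ with $U'$ renamed to $U$. We call $G$ a \emph{twist} if the ends of its repairs can be given two colours so that the following hold.
\begin{enumerate}
\item[(T1)] The two ends of each repair have different colours.
\item[(T2)] No conjunction of two ends of different colours lies in $\C$.
\item[(T3)] For every $n$ there are repairs $\gamma_1,\dots,\gamma_n$ with $\bigwedge_t\gamma_t(P,U_{t-1},U_t)\in\C$, where $U_0,\dots,U_n$ are disjoint copies of $U$.
\end{enumerate}
A class without a twist is \emph{untwisted}.
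\end{definition}

\subsection{Hardness}

A \emph{unique game} is a bipartite graph whose edges $(a,b,\pi)$ carry permutations $\pi$ of $\{1,\dots,R\}$. A labelling $\ell$ satisfies an edge if $\ell(b)=\pi(\ell(a))$. The \emph{value} of the game is the largest fraction of edges that can be satisfied. We use two external results.

\begin{theorem}[{Unique Games Theorem; \cite[Theorem~1.1]{UG}}]\label{thm:ug}
For every $\eta\in(0,1/2)$ there is $R$ such that it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.
\end{theorem}

For $q\ge2$ put $\varepsilon=1/q$. For $g\colon\Z_q^R\to[-1,1]$ let $\Stab(g)=\E\,g(x)g(y)$, where $x$ is uniform and $y$ is a \emph{noisy copy} of $x$: each coordinate is resampled independently with probability $\varepsilon$. The next statement follows from Majority is Stablest for product spaces, because Gaussian half-spaces of measure in $[1/4,3/4]$ have noise sensitivity $\Omega(\sqrt\varepsilon)$.

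\begin{theorem}[{\cite[Theorem~4.4]{MOO}}]\label{thm:moo}
There is $\kappa>0$ such that for every $q\ge2$ there are $d,\tau>0$ with the following property. For all $R$, every $g\colon\Z_q^R\to[-1,1]$ with $|\E g|\le1/2$ and $\Stab(g)\ge1-\kappa\sqrt\varepsilon$ has a coordinate of degree-$d$ influence at least $\tau$.
\end{theorem}

The following reduction is of the kind introduced in~\cite{KKMO}. Completeness over the integers appears in~\cite{OWZ}.

\begin{lemma}\label{lem:gap}
For every constant $C$ it is NP-hard, given a loopless directed multigraph $J$ and an integer $k$, to distinguish between the following cases.
\begin{enumerate}
\item[(Y)] Some $h\colon V(J)\to\Z$ satisfies $h(v)=h(u)+1$ on all but at most $k$ arcs $(u,v)$.
\item[(N)] Every $2$-colouring of $V(J)$ leaves more than $Ck$ arcs monochromatic.
\end{enumerate}
\end{lemma}

\begin{proof}
Given any constant $C'$, we construct a weighted digraph with the bounds $3\varepsilon$ in (Y) and $C'\varepsilon$ in (N). Rounding the weights to multiples of an inverse polynomial then gives the lemma.

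Choose $q$ large and then $\eta\le\varepsilon/2$ small, and take a unique game from Theorem~\ref{thm:ug}. A random left or right vertex means an endpoint of a uniformly random edge. Create vertices $(b,x)$ for all right vertices $b$ and all $x\in\Z_q^R$. Define $\pi x$ by $(\pi x)_{\pi(i)}=x_i$. Each outcome of the following two experiments contributes arcs weighted by its probability.
\begin{enumerate}
\item Choose $b$ and $x$. Add an arc from $(b,x)$ to $(b,x+(1,\dots,1))$.
\item Choose $a$, two independent edges $(a,b,\pi)$ and $(a,b',\pi')$, a point $x$ and a noisy copy $y$. Add a new vertex, with arcs into it from $(b,\pi x)$ and $(b',\pi'y)$.
\end{enumerate}
If $\ell$ has value at least $1-\eta$, let $h(b,x)=x_{\ell(b)}\in\{0,\dots,q-1\}$, and give each new vertex the value that satisfies its first arc. The violated weight is at most $1/q+\varepsilon+2\eta\le3\varepsilon$.

Conversely, suppose that a colouring leaves monochromatic weight at most $C'\varepsilon$. Let $f_b(x)\in\{\pm1\}$ be the colour of $(b,x)$, and let $g_a(x)$ be the average of $f_b(\pi x)$ over the edges at $a$. The first experiment gives $\E_a|\E g_a|\le\E_b|\E f_b|\le C'\varepsilon$. The second gives $\E_a(1-\Stab(g_a))\le2C'\varepsilon$. For large $q$, Markov's inequality shows that Theorem~\ref{thm:moo} applies to $g_a$ with probability at least $1/2$. Label each such $a$ by a coordinate $i_a$ of degree-$d$ influence at least $\tau$.

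Influences are convex. So for at least a fraction $\tau/2$ of the edges at $a$, the coordinate $\pi(i_a)$ has degree-$d$ influence at least $\tau/2$ on $f_b$. Each $f_b$ has at most $2d/\tau$ such coordinates. Labelling $b$ by a random one of them satisfies an expected fraction at least $\tau^2/(8d)$ of the edges. This exceeds $\eta$ if $\eta$ was chosen small enough.
\end{proof}

\begin{proposition}\label{prop:hard}
If $\C_\Gamma$ has a twist, then $\vcsp(\Gamma)$ is NP-hard.
\end{proposition}

\begin{proof}
Let $G$ be a twist of length $C$ and optimum $c_0$. Given $J$ with $m$ arcs, take one set $P$, a copy $U_v$ of $U$ for every vertex $v$, and a copy $G(P,U_u,U_v)$ for every arc $(u,v)$.

In case (Y) we may assume that $h$ takes values in $\{0,\dots,n\}$. Keep the repair $\gamma_{h(v)}$ from (T3) on each arc $(u,v)$ with $h(v)=h(u)+1$, and keep nothing on the other arcs. The result maps into the conjunction in (T3), so the optimum is at most $c_0m+Ck$.

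Conversely, consider a sublist of the instance that lies in $\C_\Gamma$. Call an arc \emph{tight} if a repair is kept on it. By (T2), the ends of tight arcs that meet at a vertex all have the same colour. By (T1), this colours the tight arcs properly. Every other arc loses at least $c_0+1$ entries. So in case (N) the optimum exceeds $c_0m+Ck$.
\end{proof}

\subsection{Untwisted Classes}

Let $p\in S(P)$. Let $\sigma'$ be a signature whose symbols stand for symbols of $\sigma$ with some argument places filled by variables from $P$. A set of $\sigma'$-atoms, with all its variables regarded as bound, is then a formula over $P$. Those sets that lie in $p$ form a class $\C_p$ of signature $\sigma'$.

\begin{lemma}\label{lem:inherit}
If $\C$ is untwisted, then so is $\C_p$.
\end{lemma}

\begin{proof}
Let $G$ be a twist of $\C_p$. For every $A\notin\C_p$ there is $\pi\in p$ with $A\wedge\pi\notin\C$. Choose one $\pi\in p$ that works for all sublists of $G$ outside $\C_p$ and for all conjunctions in (T2). Add $P$ to the shared variables of $G$, and append $\pi$ with each atom repeated $|G|+1$ times. The repairs of the new list in $\C$ are the repairs of $G$ together with all appended entries. With the same colours, (T1) and (T2) hold. Condition (T3) holds because $\pi\in p$.
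\end{proof}

From now on $\C$ is untwisted. In each argument we fix a linear order of the variables involved, and we identify $S(V)$ with $S(\{1,\dots,|V|\})$ along the increasing bijection.

\begin{proposition}\label{prop:orient}
The edges of all spaces $S(\{1,\dots,n\})$ can be oriented, written $s<s'$, so that $s<s'$ implies $s|_W<s'|_W$ or $s|_W=s'|_W$, for every $W$.
\end{proposition}

\begin{proof}
Form a graph on the ordered edges by joining $(s,s')$ to $(s|_W,s'|_W)$ whenever these two restrictions differ. Reversal of ordered edges permutes the components. If it fixes none, choose one component from each pair, and we are done.

Otherwise there is a walk $(p_0,q_0),\dots,(p_n,q_n)$ from some $(p,q)$ to $(q,p)$, where $p,q\in S(\{1,\dots,r\})$. Place it on sets of variables $V_0,\dots,V_n$, passing to a subset at each restriction and adding fresh variables at each extension. The variables common to $V_0$ and $V_n$ define an increasing partial injection of $\{1,\dots,r\}$. Repeat the walk an odd number of times, more than $r$, swapping the two entries at every repetition. This replaces the injection by a power that is the identity on its domain. So we may assume that $V_0=P\cup U$ and $V_n=P\cup U'$, where $P=V_0\cap V_n$ and the identification of $V_0$ with $V_n$ fixes $P$.

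Let $X$ be the face of types on $V=\bigcup_iV_i$ whose restriction to each $V_i$ lies in $\{p_i,q_i\}$. Each member of $X$ extends all $p_i$ or all $q_i$, and both kinds exist by Lemma~\ref{lem:basic}(2). Thus $X$ realises exactly $(p,q)$ and $(q,p)$ on $(V_0,V_n)$.

Pick $\varphi\in p\setminus q$ and let $t=c_\varphi(q)>0$. Put $d(s)=c_\varphi(s|_{V_0})$ and $d'(s)=c_\varphi(s|_{V_n})$. By Lemma~\ref{lem:faces}(1), some $\Opt(c_I)\supseteq X$ avoids the closed set
\[\{d+d'\le t-1\}\cup\{d\le t/2\text{ and }d'\le t/2\}.\]
Let $G$ consist of many copies of $I$, together with a copy of $\varphi$ on each of $V_0$ and $V_n$. Then $X\subseteq\Opt(c_G)$, and on $\Opt(c_G)$ we have $d+d'=t$ and $d\ne d'$.

We claim that $G$, read over $P\cup U\cup U'$, is a twist. If $s\in S(V)$ contains a repair $\gamma$, then $s\in\Opt(c_G)$, and $\gamma$ omits exactly $d(s)$ and $d'(s)$ atoms from the two copies of $\varphi$. Every type containing an end of $\gamma$ extends to such an $s$. Hence $c_\varphi$ is constant on the types that contain a given end. Colour the end according to whether this constant is below $t/2$. This gives (T1) and (T2). Every member of $X$ contains a repair, so amalgamating copies of members of the two kinds alternately gives (T3). This contradicts the assumption on $\C$.
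\end{proof}

Fix such an orientation. Its reverse has the same property, so everything below also holds with $<$ and $>$ exchanged.

\begin{lemma}\label{lem:submodular}
Let $X\subseteq S(V)$ be a face, let $c$ be a cost and let $W_1,W_2\subseteq V$. For $p\in S(W_1)$ and $q\in S(W_2)$, let $f(p,q)$ be the minimum of $c$ over their common extensions in $X$, or $\infty$ if there is none.
\begin{enumerate}
\item[$(1)$] If $p<p'$ and $q<q'$, then $f(p,q)+f(p',q')\le f(p,q')+f(p',q)$. In particular, if $(p,q')$ and $(p',q)$ are realised in $X$, then so are $(p,q)$ and $(p',q')$.
\item[$(2)$] If $(p,q)$ and $p'$ are realised in $X$ and $p<p'$, then $(p',q')$ is realised in $X$ for some $q'$ with $q=q'$ or $q<q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that the inequality fails. Choose a rational $\lambda$ with
\[f(p,q')+f(p',q)-f(p',q')<\lambda<f(p,q).\]
Let $Y$ be the face of members of $X$ that restrict into both edges. On $Y$, add $\lambda-f(p',q)$ to $c$ at the extensions of $p'$, and add $\lambda-f(p,q')$ at the extensions of $q'$. The resulting function agrees on $Y$ with a cost, up to positive scaling and a constant, because either element of an edge contains a formula that the other does not. Its minimisers form a face that realises exactly $(p,q')$ and $(p',q)$. By Lemma~\ref{lem:descent}(2), an edge joins types of these two kinds. Neither orientation of that edge is compatible with Proposition~\ref{prop:orient}.

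(2) Take $\varphi\in p'\setminus p$. In the face of members of $X$ that restrict into $\{p,p'\}$, apply Lemma~\ref{lem:descent}(1) to $c_\varphi$ and an extension $s$ of $(p,q)$. The neighbour $s'$ extends $p'$, so $s<s'$. Let $q'=s'|_{W_2}$.
\end{proof}

The next property is familiar from algebras with a majority operation~\cite{BP}.

\begin{proposition}\label{prop:pairs}
Let $X\subseteq S(V)$ be a face, and let $p_1,\dots,p_n$ be types on subsets $W_1,\dots,W_n$ of $V$, with $n\ge2$. If every two of them are realised in $X$, then $(p_1,\dots,p_n)$ is realised in $X$. In particular, types that agree pairwise on intersections have a common extension.
\end{proposition}

\begin{proof}
It suffices to treat $n=3$. Indeed, for $n>3$ any $n-1$ of the types are realised by induction, and we can pass to the face of extensions of $p_4,\dots,p_n$ in $X$.

Suppose that $(p_1,p_2,p_3)$ is not realised, while $(p_1',p_2,p_3)$, $(p_1,p_2',p_3)$ and $(p_1,p_2,p_3')$ are. For $i=1,2$, let $E_i=\{p_i,p_i'\}$ if this is an edge, and $E_i=S(W_i)$ otherwise. Let $Y$ be the face of all $y\in S(W_3)$ such that $(x_1,p_2,y)$ and $(p_1,x_2,y)$ are realised for some $x_1\in E_1$ and $x_2\in E_2$. Let $Z\subseteq Y$ be the face of those $y$ for which $(p_1,p_2,y)$ is realised. Then $p_3'\in Z$ and $p_3\in Y\setminus Z$.

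By Lemma~\ref{lem:descent}(2), there is an edge $\{y,y'\}$ with $y\in Y\setminus Z$ and $y'\in Z$. Replace $p_3,p_3'$ by $y,y'$, and replace $p_1',p_2'$ by the witnesses $x_1,x_2$ for $y$. The supposition still holds, and $\{p_3,p_3'\}$ is now an edge. Any pair $\{p_i,p_i'\}$ with $i\le2$ that was an edge is unchanged, since $x_i\ne p_i$.

After doing this for each coordinate, all three pairs are edges. Two of them point the same way, say $p_1<p_1'$ and $p_2<p_2'$. Apply Lemma~\ref{lem:submodular}(1) in the face of extensions of $p_3$ in $X$. It shows that $(p_1,p_2,p_3)$ is realised, a contradiction. The last assertion follows from Lemma~\ref{lem:basic}(2).
\end{proof}

\section{Chains}\label{sec:chains}

In the languages of Theorem~\ref{thm:universal}, a path of constraints carries an arbitrary group element from one end to the other. We now show that nothing similar is possible in an untwisted class.

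\begin{definition}
A \emph{chain} of length $n$ consists of disjoint sets of variables $V_0,\dots,V_n$, faces $X_t\subseteq S(V_t)$, and formulas $Q_t$ over $V_{t-1}\cup V_t$, called \emph{links}. The link $Q_t$ \emph{relates} $x\in X_{t-1}$ to $y\in X_t$ if some common extension of $x$ and $y$ contains $Q_t$. It has \emph{width at most $m$} if, after deleting at most $m$ atoms, it relates all of $X_{t-1}$ to all of $X_t$.

A \emph{path} is a sequence $(\tau_l,\dots,\tau_r)$ with $\tau_t\in X_t$ in which consecutive types are related. A \emph{ladder} of size $N$ is a sequence of paths $s^i=(s^i_0,\dots,s^i_n)$, for $1\le i\le N$, such that no path leads from $s^i_0$ to $s^j_n$ when $i<j$.
\end{definition}

By Lemma~\ref{lem:basic}, the paths from layer $l$ to layer $r$, if there are any, are exactly the tuples realised in a certain face. So the results of Section~\ref{sec:twists} apply to them.

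\begin{lemma}\label{lem:ladder}
For every $m$ there is $N(m)\ge2$ such that, in every untwisted class, a chain with at least $N(m)$ links of width at most $m$ has no ladder of size $N(m)$.
\end{lemma}

\begin{proof}
At a link of width $0$ one can switch from any path to any other, so $N(0)=2$ works. Let $m\ge1$ and $N'=N(m-1)$. Suppose that a chain has a ladder $(s^i)_{i\in I}$ and a set $T$ of indices of links of width at most $m$, where $I$ and $T$ are sufficiently large in terms of $N'$.

For $t\in T$, choose an atom $a_t$ of $Q_t$ whose deletion leaves width at most $m-1$. For $A\subseteq T$, an \emph{$A$-path} is a path in the chain obtained by deleting $a_t$ from $Q_t$ for all $t\in A$. Below, $l<r$ are members of $T$, and $A$ is a set of at most $N'$ members of $T$ strictly between them.

\emph{Step 1: the price of switching.} By the product Ramsey theorem~\cite{GRS}, we can shrink $I$ and $T$ so that the existence of an $A$-path from $s^i_l$ to $s^j_r$ depends only on $|A|$ and on the order of $i$ and $j$. For $|A|=N'$ such a path exists in both orders, by the induction hypothesis. For $A=\emptyset$ and $i<j$ it does not. Let $M$ be the least size that suffices in both orders, so $1\le M\le N'$. Reversing the order of $I$ if necessary, we obtain:
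\begin{equation}\label{eq:lower}
\text{for $i<j$ and $|A|<M$, no $A$-path leads from $s^i_l$ to $s^j_r$.}
\end{equation}
Let $Y_t\subseteq X_t$ be the smallest face containing all $s^i_t$ with $i\in I$. The endpoints of the $A$-paths from a given type form a face, and so do the starting points of the $A$-paths to a given type. Using these two facts in turn gives:
\begin{equation}\label{eq:upper}
\text{for $|A|=M$, an $A$-path leads from every $x\in Y_l$ to every $y\in Y_r$.}
\end{equation}
Similarly, every member of $Y_{t-1}$ is related to a member of $Y_t$, and conversely, since the members with this property form a face containing the generators. Call a path or an $A$-path \emph{inner} if all its types lie in the faces $Y_t$.

\emph{Step 2: all defects point the same way.} Keep the faces $Y_t$ fixed. Shrink $I$ and $T$ again, so that for $i<j$ the truth of each of the following statements depends only on $|A|$.
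\begin{enumerate}
\item[(a)] An inner $A$-path leads from $s^i_l$ to $s^j_r$.
\item[(b)] An inner $A$-path leads from $s^i_l$ to some neighbour $z'>s^j_r$.
\end{enumerate}
Let $K$ be the least size for which (a) holds. Then $1\le K\le N'$, by~\eqref{eq:lower} and the induction hypothesis for the chain with faces $Y_t$.

Let $i<j$ and $|A|=K$. Let $\tau$ be an inner $A$-path from $x=s^i_l$ to $z=s^j_r$, and let $t\in A$. By the minimality of $K$, the link $Q_t$ does not relate $\tau_{t-1}$ to $\tau_t$. Consider the types on $V_{t-1}\cup V_t$ and the bound variables of $Q_t$ that contain $Q_t\setminus\{a_t\}$, extend $\tau_{t-1}$ and restrict into $Y_t$. They form a face, on which $c_{a_t}$ takes exactly the values $0$ and $1$. By Lemma~\ref{lem:descent}(1), the type $\tau_t$ has a neighbour $v\in Y_t$ that is related to $\tau_{t-1}$. Symmetrically, $\tau_{t-1}$ has a neighbour $u\in Y_{t-1}$ that is related to $\tau_t$.

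Apply Lemma~\ref{lem:submodular}(2) to the two parts of $\tau$. We obtain inner $(A\setminus\{t\})$-paths from $x$ to some $z'$ and from some $x'$ to $z$. No such path leads from $x$ to $z$. Hence $z'$ is a neighbour of $z$, with $z'>z$ exactly if $v>\tau_t$. Likewise $x'$ is a neighbour of $x$, with $x'>x$ exactly if $u>\tau_{t-1}$.

By Lemma~\ref{lem:submodular}(1), the steps from $x$ to $x'$ and from $z$ to $z'$ go in opposite directions. This also holds with $z'$ replaced by any other neighbour of $z$ that is reached from $x$ by an inner $(A\setminus\{t\})$-path. So $v>\tau_t$ if, and only if, (b) holds for size $K-1$. The direction is therefore independent of all choices. Reversing the orientation if necessary, we always have $v>\tau_t$ and $u<\tau_{t-1}$.

\emph{Step 3: removing the defects.} Let $\preceq$ be the reflexive transitive closure of $<$ within $Y_t$. We show by induction on $t$ that $\tau_t\preceq w_t$ for some $w_t$ that is reached from $x$ by an inner path. Start with $w_l=x$. By Step~2, the type $\tau_{t-1}$ is related to some $v\succeq\tau_t$, where we take $v=\tau_t$ if $t\notin A$. Apply Lemma~\ref{lem:submodular}(2) along the increasing sequence from $\tau_{t-1}$ to $w_{t-1}$. This gives some $w_t\succeq v$ that is related to $w_{t-1}$.

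Together with the symmetric argument, this proves the following whenever $i<j$ and at least $N'$ members of $T$ lie strictly between $l$ and $r$:
\begin{equation}\label{eq:monotone}
\text{a path leads from $s^i_l$ to some $u\succeq s^j_r$, and a path leads from some $v\preceq s^i_l$ to $s^j_r$.}
\end{equation}

\emph{Step 4: the contradiction.} Choose $i<j<k$ in $I$. Choose $l_0<l<r<r_0$ in $T$, with at least $N'$ members of $T$ in each of the three gaps. By~\eqref{eq:monotone}, a path leads from $s^i_{l_0}$ to some $u\succeq s^j_l$, and a path leads from some $v\preceq s^j_r$ to $s^k_{r_0}$.

Fix $A$ of size $M$ between $l$ and $r$. For $x\in Y_l$ and $y\in Y_r$, let $f(x,y)$ be the least size of a set $A'\subseteq A$ such that an $A'$-path, not necessarily inner, leads from $x$ to $y$. This function has the form in Lemma~\ref{lem:submodular}: make the bound variables of the links free, and take the face of $A$-paths and the cost $\sum_{t\in A}c_{a_t}$. By~\eqref{eq:upper}, we have $f\le M$. Summing Lemma~\ref{lem:submodular}(1) over the two increasing sequences gives
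\[f(s^j_l,v)+f(u,s^j_r)\le f(s^j_l,s^j_r)+f(u,v)\le M.\]
Both terms on the left are at least $M$, by~\eqref{eq:lower} for $(s^j_l,s^k_{r_0})$ and for $(s^i_{l_0},s^j_r)$. This contradicts $M\ge1$.
\end{proof}

Call a chain \emph{$m$-small} if $X_t=S(V_t)$ for all $t$ and every link has at most $m$ atoms. Its links have width at most $m$, because types on disjoint sets have a common extension. The \emph{matrix} of a chain has rows indexed by $S(V_0)$ and columns indexed by $S(V_n)$, with an entry $1$ where a path exists and $0$ elsewhere.

\begin{corollary}\label{cor:columns}
For every $m$ there is $B(m)$ such that, in every untwisted class, the matrix of an $m$-small chain of length $2N(m)$ has at most $B(m)$ distinct columns.
\end{corollary}

\begin{proof}
Let $N=N(m)$. By~\cite{DOOV}, a $0/1$-matrix with sufficiently many distinct columns contains, after permuting rows and columns, one of three square submatrices of any prescribed size: the identity matrix, its complement, or the lower triangular matrix of ones. The first and the last give ladders.

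So suppose that there are many $x_i$ and $z_j$ such that a path leads from $x_i$ to $z_j$ exactly if $i\ne j$. Let $Z_j\subseteq S(V_N)$ be the set of midpoints of the paths from layer $0$ to $z_j$. By Ramsey's theorem, we can keep $N$ indices for which the $Z_j$ are pairwise disjoint or pairwise intersecting.

In the first case, pick $y_j\in Z_j$. A path leads from $y_i$ to $z_j$ exactly if $i=j$, so the second half of the chain has a ladder of size $N$.

In the second case, fix $i$. Glue the first half of the chain along $V_N$ to one copy of the second half for each $j\ne i$. Any two of the types $x_i$ and $z_j$ ($j\ne i$) on the outer layers are realised in the face defined by all the links. By Proposition~\ref{prop:pairs}, a path leads from $x_i$ to some $y_i\in\bigcap_{j\ne i}Z_j$. For $j\ne i$, no path leads from $x_j$ to $y_i$, since it would continue to $z_j$. So the first half has a ladder of size $N$.

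Every case contradicts Lemma~\ref{lem:ladder}.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}

\begin{proposition}\label{prop:finite}
Every finite signature has only finitely many untwisted classes. In each of them, all spaces $S(V)$ are finite.
\end{proposition}

\begin{proof}
We use induction on the largest arity $k$. For $k=0$ there are only finitely many atoms, so the claim is clear. Let $k\ge1$.

\emph{Local formulas are small.} Let $V,W$ be disjoint sets of size at most $k$. Call a formula over $V\cup W$ \emph{local} if each of its atoms contains a variable from $V$. Local formulas are sets of atoms of a finite signature $\sigma'$ as in Lemma~\ref{lem:inherit}, with all arities below $k$. By that lemma and the induction hypothesis, only finitely many classes $\C_p$ occur as $\C$ ranges over the untwisted classes and $p$ over $S(V\cup W)$. Hence there is $m$, depending only on $\sigma$, such that every local formula lies in the same types as some formula with at most $m$ atoms.

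\emph{Long chains separate types.} Let $\C$ be untwisted, let $|V|\le k$ and let $z\ne z'$ in $S(V)$. We claim that for every $n$ there are an $m$-small chain of length $n$, with last layer $V$ and all layers of size at most $k$, and a type $y\in S(V_0)$ from which a path leads to $z$ but none leads to $z'$. For $n=0$, take $y=z$.

Given such a chain, we prepend a link. The types in $S(V_0)$ with a path to $z'$ form a closed set that does not contain $y$. By compactness, some $\varphi\in y$ lies in none of them. Let $U$ be the set of bound variables of $\varphi$, and let $s\in S(V_0\cup U)$ extend $y$ and contain all atoms of $\varphi$. Let $\lambda$ consist of those atoms of $\varphi$ that meet $V_0$.

Let $X$ be the face of types on $U\cup V_0\cup\dots\cup V_n$ that contain $\lambda$ and all links. It realises $s$, since a path starts at $y$. It does not realise $z'$ together with all $s|_W$ for $W\subseteq U$ with $|W|\le k$, because a common extension would contain every atom of $\varphi$. By Proposition~\ref{prop:pairs}, there is a single such $W$ for which $(s|_W,z')$ is not realised in $X$.

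Prepend the layer $W$ and the link $\lambda^{W\cup V_0}$. A path leads from $s|_W$ to $z$, and none leads to $z'$. The new link is local, so it can be replaced by one with at most $m$ atoms. This proves the claim.

\emph{Counting.} Up to renaming, the number of such chains of length $2N(m)$ ending in $V$ is at most some $b$ depending only on $\sigma$. Any two types on $V$ have different columns in one of them. By Corollary~\ref{cor:columns},
\[|S(V)|\le B(m)^b\qquad\text{whenever }|V|\le k.\]
By Proposition~\ref{prop:pairs}, a set $A$ of atoms lies in $\C$ exactly if one can choose types on all sets of at most $k$ of its variables, compatibly with restriction, so that each atom lies in the type of its scope. So $\C$ is determined by the spaces $S(\{1,\dots,n\})$ with $n\le k$, the maps between them induced by injections, and the atoms that their elements contain. These data have bounded size, so there are finitely many untwisted classes.

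Finally, let $V$ be arbitrary and let $s,s'\in S(V)$ agree on all sets of size at most $k$. Given $\varphi\in s$, extend $s$ to a type $\hat s$ that contains all atoms of $\varphi$. The type $s'$ and the restrictions of $\hat s$ to the scopes of these atoms agree pairwise on intersections. By Proposition~\ref{prop:pairs}, we get $\varphi\in s'$. Hence $s=s'$, and $S(V)$ is finite.
\end{proof}

It remains to solve the finitely many exceptional problems. The symmetric instance in the next proof is built from valuation functions, in the spirit of~\cite{HKN}.

\begin{proposition}\label{prop:lp}
If $\C_\Gamma$ is untwisted, then $\vcsp(\Gamma)$ is in $\mathrm P$.
\end{proposition}

\begin{proof}
Let $I$ be an instance on an ordered set $V$, and let $\mathcal K$ be the family of non-empty subsets of its scopes. Consider the following linear program. Choose probability distributions $\mu_F$ on $S(F)$ for $F\in\mathcal K$, compatible under restriction. Minimise the sum, over the entries $a$ of $I$, of the probability that the type of the scope of $a$ omits $a$. By Proposition~\ref{prop:finite}, the program has polynomial size. Its value $\Lambda$ is at most the optimum of $I$. We prove the converse inequality.

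\emph{A symmetric instance.} Take a rational optimal solution with common denominator $N$. Choose tuples $t_F\in S(F)^N$ with empirical distributions $\mu_F$. The group $H=\operatorname{Sym}(N)$ acts on such tuples by permuting coordinates. Let $\tilde V$ be the set of pairs $(v,\alpha)$ with $v\in V$ and $\alpha\colon\{F\in\mathcal K\mid v\in F\}\to H$, ordered compatibly with $V$.

For $F=\{v_1<\dots<v_d\}\in\mathcal K$, give each set $\tilde F=\{(v_1,\alpha_1),\dots,(v_d,\alpha_d)\}$ the label
\[t(\tilde F)=\alpha_1(F)\cdots\alpha_d(F)\,t_F.\]
Call $\tilde F$ a \emph{lift} of $F$ if the labels of its non-empty subsets are the coordinatewise restrictions of $t(\tilde F)$. Lifts exist, since $t_F|_W$ is a rearrangement of $t_W$ and the values at different sets $W$ can be chosen independently. We identify $S(\tilde F)$ with $S(F)$.

Let $\mathbb G$ be the group of permutations of $\tilde V$ that fix first coordinates and preserve lifts. It is transitive on the lifts of each $F$. To see this, take lifts $\tilde F,\tilde F'$ and $g\in H$ with $t(\tilde F')=g\,t(\tilde F)$. For each $W=\{w_1<\dots<w_e\}\in\mathcal K$, choose $g_0=g,g_1,\dots,g_e\in H$ with $g_et_W=t_W$, and replace $\alpha(W)$ by $g_{i-1}\alpha(W)g_i^{-1}$ in all points over $w_i$. This multiplies every label by $g$, so it preserves lifts. For $W\subseteq F$, the requirement that $\tilde F$ be sent to $\tilde F'$ determines $g_1,\dots,g_e$ successively. The condition $g_et_W=t_W$ then holds because the two labels over $W$ differ by $g$. For all other $W$, take $g_1=\dots=g_e=1$.

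Copy each entry of $I$ to all lifts of its scope, dividing its unit weight equally among them. Up to scaling, this defines a $\mathbb G$-invariant cost $\tilde c$ on $S(\tilde V)$. For each $\nu\le N$, the $\nu$-th coordinates of the labels of the lifts have a common extension, by Proposition~\ref{prop:pairs}. The average of $\tilde c$ over these $N$ extensions is $\Lambda$. Hence $\min\tilde c\le\Lambda$.

\emph{A symmetric optimum.} Let $X\subseteq\Opt(\tilde c)$ be a minimal $\mathbb G$-invariant face. The set $Y_F=\{s|_{\tilde F}\mid s\in X\}$ does not depend on the lift $\tilde F$. It suffices to show that every $Y_F$ is a singleton. Indeed, these types are then compatible, and a common extension to $V$ has cost $\min\tilde c\le\Lambda$ in $I$.

Suppose that $F$ is minimal with $|Y_F|\ge2$. By Lemma~\ref{lem:descent}(2), there are neighbours $s<s'$ in $X$ that differ on some lift $\tilde F_1$. Invariant costs are constant on $X$ by minimality. So every difference $h$ of costs on $S(F)$ satisfies
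\begin{equation}\label{eq:balance}
\sum\nolimits_{\tilde F}\bigl(h(s'|_{\tilde F})-h(s|_{\tilde F})\bigr)=0,
\end{equation}
where the sum is over the lifts of $F$. Since costs separate types, $s$ and $s'$ must also differ on a second lift $\tilde F_2$. Let $z<z'$ be their restrictions to $\tilde F_2$.

As $S(\tilde V)$ is finite, there is a cost $c$ with $\Opt(c)=\{s,s'\}$. For $y,w\in Y_F$, let $f(y,w)$ be the minimum of $c$ over the types that restrict to $y$ on $\tilde F_1$ and to $w$ on $\tilde F_2$. It is finite, because the members of $Y_F$ agree on proper subsets of $F$. Moreover, $f(\cdot,w)$ agrees on $Y_F$ with a cost, since $w$ can be enforced by many copies of a formula $\psi$ with $[\psi]=\{w\}$.

Let $h=f(\cdot,z)-f(\cdot,z')$. By Lemma~\ref{lem:submodular}(1) and Proposition~\ref{prop:orient}, all terms in~\eqref{eq:balance} are non-negative. But $h(s|_{\tilde F_1})<0<h(s'|_{\tilde F_1})$, which is a contradiction.
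\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Proposition~\ref{prop:finite}, only finitely many untwisted classes of signature $\sigma$ have the form $\C_\Gamma$. Choose one language $\Delta_i$ for each of them. Each $\vcsp(\Delta_i)$ is in P by Proposition~\ref{prop:lp}. If $\Gamma$ is equivalent to no $\Delta_i$, then $\C_\Gamma$ has a twist, and $\vcsp(\Gamma)$ is NP-hard by Proposition~\ref{prop:hard}.
\end{proof}

\section*{Conclusion}

Weighted polymorphisms do not determine the complexity of finite-valued CSPs over infinite domains. With the costs $0,1,2$, a single set of weighted polymorphisms is compatible with every polynomial-time Turing degree. With the costs $0,1$, and given the Unique Games Theorem, each finite signature has only finitely many problems that are not NP-hard.

Our bound on their number comes from Ramsey's theorem, and the proof does not provide an explicit list. It would be interesting to know the true size of the largest tractable core in a given signature, and whether Theorem~\ref{thm:finite} can be proved without unique games. Finally, the instances that encode $L$ in Theorem~\ref{thm:universal} have optimum $0$ or $1$. We do not know whether languages with finitely many cost values admit a complexity dichotomy if the optimum is only required up to a small fraction of the number of terms.

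\begin{thebibliography}{99}\small

\bibitem{AGMM} A.~Amarilli, W.~Gatterbauer, N.~Makhija and M.~Monet. Resilience for regular path queries: towards a complexity classification. \emph{PODS}, 2025.

\bibitem{BP} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.} 143, 1975.

\bibitem{BBS} M.~Bodirsky, \'E.~Bonnet and \v Z.~Semani\v sinov\'a. Temporal valued constraint satisfaction problems. \emph{MFCS}, 2025.

\bibitem{BG} M.~Bodirsky and M.~Grohe. Non-dichotomies in constraint satisfaction complexity. \emph{ICALP}, 2008.

\bibitem{BHM} M.~Bodirsky, M.~Hils and B.~Martin. On the scope of the universal-algebraic approach to constraint satisfaction. \emph{Log. Methods Comput. Sci.} 8(3), 2012.

\bibitem{BMV} M.~Bodirsky, M.~Mamino and C.~Viola. Piecewise linear valued CSPs solvable by linear programming relaxation. arXiv:1912.09298.

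\bibitem{BS} M.~Bodirsky and \v Z.~Semani\v sinov\'a. The complexity of resilience for digraph queries. arXiv:2601.05346.

\bibitem{BSL} M.~Bodirsky, \v Z.~Semani\v sinov\'a and C.~Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654.

\bibitem{DOOV} G.~Ding, B.~Oporowski, J.~Oxley and D.~Vertigan. Unavoidable minors of large 3-connected binary matroids. \emph{J. Combin. Theory Ser. B} 66, 1996.

\bibitem{GRS} R.~L. Graham, B.~L. Rothschild and J.~H. Spencer. \emph{Ramsey Theory}. Wiley, second edition, 1990.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HKN} J.~Hubi\v cka, M.~Kone\v cn\'y and J.~Ne\v set\v ril. All those EPPA classes (strengthenings of the Herwig--Lascar theorem). \emph{Trans. Amer. Math. Soc.} 375, 2022.

\bibitem{IWY} Y.~Iwata, M.~Wahlstr\"om and Y.~Yoshida. Half-integrality, LP-branching, and FPT algorithms. \emph{SIAM J. Comput.} 45, 2016.

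\bibitem{JKK} P.~Jonsson, A.~Krokhin and F.~Kuivinen. Hard constraint satisfaction problems have hard gaps at location~1. \emph{Theoret. Comput. Sci.} 410, 2009.

\bibitem{KKMO} S.~Khot, G.~Kindler, E.~Mossel and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.} 37, 2007.

\bibitem{KZ} V.~Kolmogorov and S.~\v Zivn\'y. The complexity of conservative valued CSPs. \emph{J. ACM} 60, 2013.

\bibitem{Ladner} R.~E. Ladner. On the structure of polynomial time reducibility. \emph{J. ACM} 22, 1975.

\bibitem{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.

\bibitem{OWZ} R.~O'Donnell, Y.~Wu and Y.~Zhou. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. \emph{CCC}, 2011.

\bibitem{UG} OpenAI. The Unique Games Theorem. Preprint, 23 September 2026, \texttt{github.com/openai/math}.

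\bibitem{SV} F.~M. Schneider and C.~Viola. An application of Farkas' lemma to finite-valued constraint satisfaction problems over infinite domains. arXiv:2208.04912.

\bibitem{TZ} J.~Thapper and S.~\v Zivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63, 2016.

\end{thebibliography}
\end{document}
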